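# Multi-Response Linear Discriminant Analysis When Almost No Class Is Observed

Claude

*Autonomous unpublished manuscript*

## Abstract

With $M$ categorical responses there are at least $2^M$ category combinations, and most are absent from any realistic sample. This article determines what linear discriminant analysis can learn in that regime. We assume that each conditional discriminant direction is bounded and involves at most $s$ of the $p$ predictors. These predictors may vary with the other responses, so interactions of every order are allowed. The covariance matrix is unknown, and the responses may be weakly dependent. For fixed $s$, we show that the joint posterior can be learned, in logarithmic loss per response, if and only if $n/(M+\log p)\to\infty$. In contrast, optimal marginal classification needs more observations than any power of $M$, and classifying one response given all the others needs at least of order $2^M$. When $k$ responses are predicted from the rest, the minimax excess loss per response is of order $\min\{1,M\log s/(k\log n)\}$, provided $s\ge\log^2n$ and $n\ge(M+\log p)^{1+\epsilon}$. One fitted model serves every set of hidden responses, without knowledge of $s$.

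**Keywords:** Conditional Sparsity, Discriminant Analysis, Minimax Rate, Multi-Label Classification

## 1. Introduction

Multi-label data often have far more category combinations than observations. We study the prediction of $\mathbf Y=(Y_1,\dots,Y_M)$, with $Y_m\in\{1,\dots,c_m\}$, from a predictor $\mathbf X\in\mathbb R^p$. There are $K=\prod_m c_m$ classes. Once $M$ is much larger than $\log n$, the class of a new observation will typically never have been seen.

A common remedy restricts how the responses interact. Classifier chains predict one response at a time (Read et al., 2011), and Teisseyre (2016) studies their consistency with logistic links. Molstad and Zhang (2022) use a low-rank probability tensor. Keith-Norambuena and Bekios-Calfa (2026) estimate discriminant subspaces under additive label effects, treating interactions as a perturbation.

Deng, Zhang and Molstad (2024) proposed a linear discriminant analysis (LDA) model that leaves interactions free. They introduced *conditional sparsity*: once the other responses are fixed, few predictors matter for the remaining one. Their error bounds cover joint classification of two responses, with every class probability bounded below. They point out that combinations go unobserved for large $M$, and suggest a pairwise likelihood for that case without a guarantee. This raises a basic question. Does conditional sparsity allow prediction of classes that were never observed?

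We show that it does, and that the difficulty *decreases* as more responses are hidden. For binary responses and fixed $s\ge4$, the three tasks discussed by Deng et al. (2024) separate as follows.

| Task | Sample size for vanishing worst-case excess risk |
|---|---|
| All responses jointly, logarithmic loss per response | $n\gg M+\log p$ is necessary and sufficient |
| Each response from $\mathbf X$ alone, misclassification | More than any power of $M$ is necessary |
| One response from $\mathbf X$ and all the others, misclassification | More than $2^{M-7}$ is necessary |

The positive result holds although the model has at least $K$ free parameters. A high-order interaction changes when any of its many responses changes, so it uses up the conditional signal of all of them. Such interactions can dominate a single conditional problem, but they carry little information per response.

Section 2 sets up the model, Section 3 defines the estimator, and Section 4 gives the upper and lower bounds. Section 5 treats joint and marginal classification and discusses related work. All proofs are in the Appendix.

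## 2. Model

### 2.1 Multi-Response LDA Model and Notation

Write $[c]=\{1,\dots,c\}$ and $\mathcal Y=\prod_m[c_m]$, with $M\ge2$. The model is
$$
\mathbf X\mid \mathbf Y=y\ \sim\ \mathrm N_p(\mu_y,\Sigma),\qquad \Pr(\mathbf Y=y)=\pi_y,\qquad y\in\mathcal Y. \tag{1}
$$
We observe $n$ independent copies $(\mathbf X^i,\mathbf Y^i)$, and $(\mathbf X,\mathbf Y)$ denotes a new observation. Let $d_H$ be the Hamming distance. When $d_H(y,y')=1$, we call
$$
\theta_{y,y'}=\Sigma^{-1}(\mu_y-\mu_{y'})
$$
a conditional discriminant direction. Kullback–Leibler divergence is written $D(\cdot\|\cdot)$.

### 2.2 Bayes' Rules and Excess Risks

Let $P(y\mid x)$ be the true posterior and $\hat q(y\mid x)$ an estimate. If the first $k$ responses are hidden and the others are observed, the excess logarithmic loss per hidden response is
$$
\mathrm{KL}_k(\hat q)=\frac1k\,\mathrm E\log\frac{P(\mathbf Y_{\le k}\mid \mathbf X,\mathbf Y_{>k})}{\hat q(\mathbf Y_{\le k}\mid \mathbf X,\mathbf Y_{>k})}.
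$$
Expectations include the training sample. Let $Y_m^*$ and $\hat Y_m$ be the modes of $Y_m$ given $(\mathbf X,\mathbf Y_{>m})$ under $P$ and $\hat q$. The excess error from classifying the hidden responses in turn, each being revealed after it is classified, is
$$
\mathrm{Err}_k(\hat q)=\frac1k\sum_{m=1}^k\{\Pr(\hat Y_m\ne Y_m)-\Pr(Y_m^*\ne Y_m)\}.
$$
Thus $\mathrm{Err}_1$ is the excess conditional classification error. Every sequence of classifiers $\hat Y_m$ arises from some $\hat q$.

Let $\kappa_m\ge0$ be the expected divergence between the two conditional laws of $Y_m$. The chain rule gives $k\,\mathrm{KL}_k=\sum_{m\le k}\kappa_m$. By Pinsker's inequality, the $m$th excess error is at most $(2\kappa_m)^{1/2}$. Hence
$$
\mathrm{KL}_k\le \frac Mk\,\mathrm{KL}_M,\qquad \mathrm{Err}_k\le(2\,\mathrm{KL}_k)^{1/2}. \tag{2}
$$
The quantity $\mathrm{KL}_M$ does not depend on how the responses are ordered.

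### 2.3 Dependence Among Responses

We describe weak dependence through the way $\mathbf Y$ can be simulated. Let $U$ be uniform on $\{-1,1\}^N$, and let $U^{(i)}$ be $U$ with its $i$th sign flipped. A map $\Psi:\{-1,1\}^N\to\mathcal Y$ is a *$v$-stable sampler* if
$$
\log N\le vM,\qquad \sum_{i=1}^N\mathrm E\,d_H^2\{\Psi(U),\Psi(U^{(i)})\}\le vM. \tag{3}
$$
The estimator is given a finite list $\mathcal L$ of such samplers. It is not told which one describes the data.

## 3. Methodology

### 3.1 Working Models

Class means cannot be estimated by sample averages, so we aggregate simpler models. Put
$$
n_*=\max\Big\{16,\frac{n}{M+\log p}\Big\},\qquad R=n_*^{1/4},\qquad T=\log^2R,
$$
and let $C_0$ be a sufficiently large constant depending on $v$. A *working model* consists of the following.

1. A sampler $\Psi\in\mathcal L$ and a set $A\subseteq[p]$ with $|A|\le C_0MR$.
2. A multilinear polynomial $\tilde b:\{-1,1\}^N\to\mathbb R^A$ of degree at most $\log R$. It has at most $C_0MR$ nonzero scalar coefficients, each a multiple of $TR^{-1/2}$ in $[-T,T]$.
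3. A vector $\tilde\mu$ in a fixed minimal $(M/R)^{1/2}$-net of the Euclidean ball of radius $C_0(MR)^{1/2}$ in $\mathbb R^A$.
4. A matrix $\tilde\Sigma$ in a fixed minimal $R^{-1}$-net, in operator norm, of the symmetric $|A|\times|A|$ matrices with eigenvalues in $[v^{-1},v]$.

Under the working model, $U$ is uniform, an independent vector $W\in\mathbb Z^A$ has probabilities $\nu(w)\propto R^{-2\|w\|_1}$, and
$$
\mathbf Y=\Psi(U),\qquad \mathbf X_A\mid U,W\ \sim\ \mathrm N\big(\tilde\mu+\tilde\Sigma\{\tilde b(U)+W\},\tilde\Sigma\big). \tag{4}
$$
The polynomial approximates the discriminant coefficients after clipping at level $T$. The latent vector $W$ absorbs what clipping removes. It is charged for large values linearly, whereas a Gaussian error would be charged quadratically.

### 3.2 Proposed Estimator

Let $\mathcal Q$ contain the posterior of $\mathbf Y$ given $\mathbf X_A$ under each working model, together with the uniform distribution on $\mathcal Y$. We use the progressive mixture rule (Yang and Barron, 1999):
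$$
\hat q=\frac1{n+1}\sum_{i=0}^n\hat q_i,\qquad 
\hat q_i(y\mid x)=\frac{\sum_{q\in\mathcal Q}q(y\mid x)\prod_{l\le i}q(\mathbf Y^l\mid\mathbf X^l)}{\sum_{q\in\mathcal Q}\prod_{l\le i}q(\mathbf Y^l\mid\mathbf X^l)}. \tag{5}
$$
It depends on neither $s$ nor the set of hidden responses.

## 4. Statistical Properties

Fix $v\ge6$. Let $\mathcal G$ be the class of models (1) that satisfy three assumptions.

**A1.** The eigenvalues of $\Sigma$ lie in $[v^{-1},v]$, and $\|\mathrm E\mathbf X\|_\infty\le v$.

**A2.** Each $c_m\le v$. The list $\mathcal L$ contains at most $\exp(vM^2)$ samplers, all $v$-stable, and one of them satisfies $\pi_y\le v\Pr\{\Psi(U)=y\}$ for all $y$.

**A3.** Whenever $d_H(y,y')=1$, we have $\|\theta_{y,y'}\|_0\le s$ and $\|\theta_{y,y'}\|_2\le v$, where $s\ge1$.

Assumption A3 is weaker than the joint sparsity and separation conditions of Deng et al. (2024). Even for $s=1$, it allows one coordinate of $\Sigma^{-1}\mu_y$ to be an arbitrary function from $\mathcal Y$ to $[-1,1]$. Assumption A2 imposes no lower bound on class probabilities. It covers independent responses and the following graphical models, with graph and parameters unknown.

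**Proposition 1** *Fix $\bar c,\Delta,\alpha,h$ with $(\bar c-1)\alpha\Delta<1$, and suppose each $c_m\le\bar c$. For some $v$ depending only on these constants, one list satisfies A2 for all of the following laws:*

*(a) Bayesian networks with in-degrees and out-degrees at most $\Delta$, in which changing the parents of a response moves its conditional law by at most $\alpha$ in total variation;*

*(b) pairwise Markov random fields with degrees at most $\Delta$ and log-potentials bounded by $h$ in absolute value, in which changing the neighbors of a response moves its conditional law by at most $\alpha$ in total variation.*

Below, $c$ and $C$ denote positive constants depending only on $v$. Our main result is the following.

**Theorem 1** *Suppose A1–A3 hold and $n\le2^M$. Let $\rho_n=\log(s\log n_*)/\log n_*$. For every ordering of the responses and every $k\in[M]$, the estimator (5) satisfies*
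$$
\mathrm{KL}_k(\hat q)\le C\,\frac Mk\,\rho_n,\qquad \mathrm{Err}_k(\hat q)\le C\Big(\frac Mk\,\rho_n\Big)^{1/2}.
$$

The number of classes does not appear in the bound. For joint prediction with fixed $s$, any fixed accuracy is reached with a constant multiple of $M+\log p$ observations. The next theorem shows that the logarithmic rate, the factor $M/k$ and the scale $M+\log p$ are all unavoidable.

**Theorem 2** *Suppose the responses are binary, $\mathcal L$ contains a sampler for the uniform law, $s\le M\le p$, and $2\le n\le2^{M-7}$. For every $k\in[M]$, both $\inf_{\hat q}\sup_{\mathcal G}\mathrm{KL}_k$ and $\inf_{\hat q}\sup_{\mathcal G}\mathrm{Err}_k$ are at least*
$$
c\min\Big\{1,\ \frac Mk\cdot\frac{\log(2+s/\log n)}{\log n}\Big\}. \tag{6}
$$
*Moreover, $\inf_{\hat q}\sup_{\mathcal G}\mathrm{Err}_k\ge c/n_*$.*

Combining the two theorems with (2), and noting that the uniform rule has $\mathrm{KL}_k\le\log2$, gives the following.

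**Corollary 1** *Assume the conditions of Theorem 2.*

*(i) If $s\ge\log^2n$ and $n\ge(M+\log p)^{1+\epsilon}$ for a fixed $\epsilon>0$, then, with constants depending on $v$ and $\epsilon$,*
$$
\inf_{\hat q}\sup_{\mathcal G}\mathrm{KL}_k(\hat q)\ \asymp\ \min\Big\{1,\frac{M\log s}{k\log n}\Big\}.
$$
*The minimax value of $\mathrm{Err}_k$ tends to zero exactly when this rate does.*

*(ii) If $s$ is fixed and $k\asymp M$, each minimax risk tends to zero if and only if $n/(M+\log p)\to\infty$.*

*(iii) If $k=1$, both minimax risks are at least $c$, even for $s=1$.*

In the range of part (i), excess logarithmic loss $\delta$ therefore costs $s^{\Theta(M/(k\delta))}$ observations.

## 5. Extensions and Comparisons

### 5.1 Joint and Marginal Classification

For large $M$, even the Bayes' rule rarely gets the whole vector right. To see this, take uniform binary responses, and let $\Lambda_m$ be the likelihood ratio of the $m$th neighbor of $\mathbf Y$ to $\mathbf Y$. Then
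$$
P(\mathbf Y\mid\mathbf X)\le\Big(\sum_m\Lambda_m\Big)^{-1}\le M^{-2}\sum_m\Lambda_m^{-1},\qquad \mathrm E\Lambda_m^{-1}\le e^{v^3}.
$$
The joint Bayes' rule is thus correct with probability at most $\{\mathrm EP(\mathbf Y\mid\mathbf X)\}^{1/2}=O(M^{-1/2})$. We therefore consider sets of candidate classes and errors per response.

**Proposition 2** *Assume the conditions of Theorem 1.*

*(a) Let $\delta\in(0,1)$, and suppose some set of $L$ classes, chosen using $\mathbf X$ and the true parameters, contains $\mathbf Y$ with probability $1-\alpha$. Then the $\lfloor L\delta^{-1}\exp\{(CM\rho_n+1)/\delta\}\rfloor$ most probable classes under $\hat q$ contain $\mathbf Y$ with probability at least $1-\alpha-2\delta$.*

*(b) Let $t\in[M]$. Draw $J$ uniformly from $\{0,\dots,t-1\}$, reveal $J$ responses chosen uniformly at random, and classify each remaining response by its conditional mode under $\hat q$. The expected error per hidden response exceeds that of the Bayes' rule with the same information by at most $C(M\rho_n/t)^{1/2}$.*

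When $\rho_n\to0$, part (a) matches the oracle's set size up to a factor $K^{o(1)}$. In part (b), take $t=\lceil M\rho_n^{1/2}\rceil$. A vanishing fraction of revealed responses then suffices to classify the rest as well as the marginal Bayes' rule does. Without revealed responses this is impossible at every polynomial sample size.

**Theorem 3** *Suppose the responses are binary, $\mathcal L$ contains a sampler for the uniform law, $v$ exceeds an absolute constant, $s\ge4$ and $p\ge2M$. For every $\lambda>0$ there is a $c_\lambda>0$ such that the following holds for all large even $M$ and all $n\le M^\lambda$. For any estimated classifier $\hat{\mathbf Y}(\mathbf X)$, there is a model in $\mathcal G$ under which $M^{-1}\mathrm E\,d_H(\hat{\mathbf Y},\mathbf Y)$ exceeds its Bayes value by at least $c_\lambda$.*

### 5.2 Comparison to Past Work

Optimal rates for sparse LDA are known for a fixed number of classes (Cai and Zhang, 2019; Min et al., 2023). Luo and Qi (2017), Mai et al. (2019) and Abramovich and Pensky (2019) let $K$ grow, but use observations from every class. Applied to (1), these results require $n\ge2^M$. Theorem 1 lowers this to order $M+\log p$ for losses per response, without assuming additivity.

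Several ingredients have clear precedents. Kelman et al. (2020) proved Fourier concentration for Boolean functions of small influence. Eskenazis and Ivanisvili (2022) used Bohnenblust–Hille inequalities in learning, and Biau (2026) obtained logarithmic rates for scalar monotone regression under an influence bound. Our Lemma A.1 is a variant of these inequalities that is linear in the influence, so it can be summed over predictors. Its proof uses the row-and-column argument of Bayart et al. (2014) and the random splitting of Pellegrino and Teixeira (2026) and Ivanisvili (2026). Transferring Fourier arguments through a sampler follows Chandrasekaran et al. (2026) and Feng et al. (2026). Revealing a few random coordinates is a device from Montanari (2008).

Our results have limitations. The estimator (5) is not computationally efficient. For $s<\log^2n$, the bounds behind Corollary 1(i) can differ by a factor of order $\log\log n$. For $\mathrm{Err}_k$ we identify when consistency is possible, but the upper bound is roughly the square root of the lower bound. Theorem 3 has no matching upper bound here.

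## Appendix A. Overview of Appendices

Appendix B proves the propositions, Appendix C proves Theorem 1, and Appendix D proves Theorems 2 and 3.

## Appendix B. Proof of Propositions

### B.1 Proof of Proposition 1

We use disagreement percolation (van den Berg and Maes, 1994). Constants here depend on $\bar c,\Delta,\alpha,h$. Fix $\alpha'>\alpha$ such that $\omega=(\bar c-1)\alpha'$ satisfies $\omega\Delta<1$, and let $\eta>0$ be a small constant.

(a) Multiply each conditional probability by $1-\eta/M$, round it up to a multiple of $2^{-L}$, and give the remaining mass to the first category. This is possible with $L=O(\log M)$. The new law $\pi^0$ satisfies $\pi\le2\pi^0$ and obeys the total variation condition with $\alpha'$. There are $\exp\{O(M\log M)\}$ such networks.

Sample each node by comparing a uniform $L$-bit number in $[0,1)$ with its cumulative conditional probabilities. Call a node *open* if, given its own bits, its output depends on its parents. Each of the at most $\bar c-1$ thresholds varies by at most $\alpha'$, so nodes are open independently with probability at most $\omega$.

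Flipping the $l$th bit of a node changes its output with probability at most $2\bar c\,2^{-l}$, independently of which descendants are open. The change can spread only along directed paths of open nodes. The number $Z_g$ of nodes first reached in $g$ steps is dominated by generation $g$ of a branching process with $\mathrm{Binomial}(\Delta,\omega)$ offspring. Hence $\mathrm EZ_g^2\le C(\omega\Delta)^g$, and Minkowski's inequality gives
$$
\mathrm E\Big(\sum_{g\ge r}Z_g\Big)^2\le C(\omega\Delta)^r. \tag{A.1}
$$
Taking $r=0$ and summing over bits and nodes proves (3).

(b) Round the log-potentials to multiples of $\eta/M$. This gives one of $\exp\{O(M\log M)\}$ laws $\pi'$, with $\pi\le2\pi'$ and total variation coefficient at most $(\alpha+\alpha')/2$. Run $t$ systematic Gibbs sweeps for $\pi'$ from a fixed state, with thresholds rounded to $L$ bits, and output the last sweep.

The updates form a network as in (a), and a directed path advances at most one sweep per step. By (A.1), the bits used $r$ sweeps before the last contribute at most $CM(\omega\Delta)^r$ to (3). Summing over $r$ proves stability.

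Applying (A.1) to the initial state shows that the output law $\pi^0$ is within $CM(\omega\Delta)^t+\bar cMt2^{-L}$ of $\pi'$ in total variation. Since $\min_y\pi'_y\ge e^{-CM}$, suitable $t,L=O(M)$ give $\pi'\le2\pi^0$. ∎

### B.2 Proof of Proposition 2

Let $\kappa=M\,\mathrm{KL}_M(\hat q)\le CM\rho_n$.

(a) The variable $Z=\log\{P(\mathbf Y\mid\mathbf X)/\hat q(\mathbf Y\mid\mathbf X)\}$ has $\mathrm EZ=\kappa$ and $\mathrm Ee^{-Z}\le1$, so $\mathrm EZ_+\le\kappa+1$. Thus $Z>(\kappa+1)/\delta$ with probability at most $\delta$. The probability that $\mathbf Y$ lies in the oracle's set and $P(\mathbf Y\mid\mathbf X)<\delta/L$ is also at most $\delta$. Outside these events, membership in the oracle's set implies $\hat q(\mathbf Y\mid\mathbf X)\ge\delta L^{-1}e^{-(\kappa+1)/\delta}$. The number of classes meeting this threshold is at most its reciprocal.

(b) Order the responses uniformly at random. Classifying $Y_{M-J}$ from $(\mathbf X,\mathbf Y_{>M-J})$ is then the stated problem for a uniformly chosen hidden response. For each ordering, the excess error is at most $t^{-1}\sum_{m>M-t}(2\kappa_m)^{1/2}\le(2\kappa/t)^{1/2}$. ∎

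## Appendix C. Proof of Theorem 1

### C.1 Preliminaries

For $f:\{-1,1\}^N\to\mathbb R$, write $f(u)=\sum_S\hat f(S)\prod_{i\in S}u_i$, and let $f^{\le d}$ be the part with $|S|\le d$. Norms of scalar functions refer to uniform $U$. Define
$$
D_if(u)=\tfrac12\{f(u)-f(u^{(i)})\},\qquad I_r(f)=\sum_i\mathrm E|D_if|^r.
$$
We use three standard facts (O'Donnell, 2014):
$$
\|f-f^{\le d}\|_2^2\le \frac{I_2(f)}{d+1},\qquad \|f-\mathrm Ef\|_1\le I_1(f), \tag{A.2}
$$
$$
\|f^{\le d}\|_2\le(r-1)^{-d/2}\|f\|_r\qquad(1<r\le2). \tag{A.3}
$$
The first follows from $I_2(f)=\sum_S|S|\hat f(S)^2$. The second follows from $f-\mathrm Ef=\sum_i\mathrm E(D_if\mid U_1,\dots,U_i)$. The third is Bonami–Beckner hypercontractivity.

Take $\Psi$ from A2, and set
$$
\bar\mu=\mathrm E\mu_{\Psi(U)},\qquad b(u)=\Sigma^{-1}(\mu_{\Psi(u)}-\bar\mu)\in\mathbb R^p.
$$
By A3, changing one response changes $\Sigma^{-1}\mu_y$ by at most $v$ in $\ell_2$ and $v\sqrt s$ in $\ell_1$. Adding these changes along a shortest path, and using (3), (A.2) and $d_H\le d_H^2$, gives
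$$
\mathrm E\|b(U)\|_2^2\le\sum_{j=1}^pI_2(b_j)\le CM,\qquad \sum_{j=1}^pI_1(b_j)\le C\sqrt s\,M. \tag{A.4}
$$

### C.2 Proof of Theorem 1

The proof rests on three lemmas, established in Section C.3.

**Lemma A.1** *There are absolute constants $a\in(0,1)$ and $C$ such that, for all $N$, all $f:\{-1,1\}^N\to[-1,1]$ and all integers $d\ge1$,*
$$
\sum_{|S|\le d}|\hat f(S)|^{2-a/d}\le Cd^2\{\|f\|_1+I_1(f)\}.
$$

For $R\ge e^e$, define
$$
d=\Big\lfloor\frac{a\log R}{10\log(s\log R)}\Big\rfloor .
$$
The next two lemmas assume $R\ge e^e$ and $d\ge1$. In that case $d\le(\log R)/10\le M$, and so $R\ge e^{10}$.

**Lemma A.2** *There are a set $A$ with $|A|\le CMR$, a polynomial $\tilde b$ as in Section 3.1, and a function $w:\{-1,1\}^N\to\mathbb Z^A$ such that, after extending $\tilde b$ and $w$ by zero outside $A$,*
$$
\mathrm E\|b(U)-\tilde b(U)-w(U)\|_2^2+(\log R)\,\mathrm E\|w(U)\|_1\le CM/d.
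$$

**Lemma A.3** *Some $q\in\mathcal Q$ has $\mathrm{KL}_M(q)\le C/d$.*

Introduce an $(n+1)$th observation. The denominators in (5) telescope, so for every $q\in\mathcal Q$,
$$
\prod_{i=0}^n\hat q_i(\mathbf Y^{i+1}\mid\mathbf X^{i+1})\ge|\mathcal Q|^{-1}\prod_{i=1}^{n+1}q(\mathbf Y^i\mid\mathbf X^i).
$$
Taking logarithms and expectations, and using convexity of $-\log$, yields
$$
\mathrm{KL}_M(\hat q)\le\min_{q\in\mathcal Q}\mathrm{KL}_M(q)+\frac{\log|\mathcal Q|}{M(n+1)}. \tag{A.5}
$$
Each nonzero coefficient of $\tilde b$ is specified by a predictor, one of at most $(N+1)^{\log R}$ monomials, and one of at most $3\sqrt R$ values. By the usual volume bound, the two nets have at most $(CR)^{|A|}$ and $(CR)^{|A|^2}$ elements. Therefore
$$
\log|\mathcal Q|\le vM^2+CMR(1+\log p+M\log R)+CM^2R^2\log R\le CM(M+\log p)R^3.
$$

If $n\ge16(M+\log p)$, the last term of (A.5) is at most $C/R\le C\rho_n$. When $R\ge e^e$ and $d\ge1$, Lemma A.3 bounds the first term by $C/d\le C\rho_n$. Otherwise $\rho_n\ge c$, and the uniform rule bounds it by $\log v\le C\rho_n$.

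If $n<16(M+\log p)$, then $n_*=16$ and $\rho_n\ge c$. In this trivial range we adopt the convention that $\mathcal Q$ contains only the uniform rule, so again $\mathrm{KL}_M(\hat q)\le\log v\le C\rho_n$. The theorem now follows from (2). ∎

### C.3 Proofs of Lemmas

**Proof of Lemma A.1.** Put $J(f)=\|f\|_1+I_1(f)$ and $\gamma_\ell=2^{-\ell-1}$. Define
$$
d_0=1,\qquad d_{\ell+1}=\max\{d_\ell+1,\lfloor2(d_\ell-\sqrt{d_\ell})\rfloor\}.
$$
Clearly $d_\ell\le2^\ell$. Once $d_\ell\ge36$, we have $d_{\ell+1}\ge2d_\ell(1-1.5d_\ell^{-1/2})\ge1.5d_\ell$. Thus $\sum_\ell d_\ell^{-1/2}<\infty$, and $d_\ell\ge c2^\ell$. We claim that
$$
\sum_{|S|\le d_\ell}|\hat f(S)|^{2-\gamma_\ell}\le4^\ell J(f). \tag{A.6}
$$
Since $|\hat f(S)|\le1$, the lemma follows by taking the least $\ell$ with $d_\ell\ge d$.

For $\ell=0$, use $|\hat f(\emptyset)|\le\|f\|_1$ and $|\hat f(\{i\})|\le\mathrm E|D_if|$. Now assume (A.6) for $\ell$, in every dimension, and write $\gamma=\gamma_\ell$. Split the coordinates into two parts. Form the matrix $x_{S,S'}=\hat f(S\cup S')$, where $S$ lies in the first part, $S'$ lies in the second, and $|S|,|S'|\le d_\ell$. Let $r_S$ and $c_{S'}$ be its Euclidean row and column norms.

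Let $F_S(z)$ be the Fourier coefficient at $S$ of the restriction $f(\cdot,z)$. Then $r_S=\|F_S^{\le d_\ell}\|_2$. Since $\gamma d_\ell\le1/2$, (A.3) gives
$$
r_S^{2-\gamma}\le(1-\gamma)^{-d_\ell}\,\mathrm E|F_S|^{2-\gamma}\le2\,\mathrm E|F_S|^{2-\gamma}.
$$
Apply (A.6) to each restriction and use $\mathrm E_zJ\{f(\cdot,z)\}\le J(f)$. We obtain
$$
\sum_Sr_S^{2-\gamma}\le B:=2\cdot4^\ell J(f),
$$
and likewise for the columns.

Put $t=2-\gamma/2$. For each nonzero entry, the weighted arithmetic–geometric mean inequality gives
$$
|x_{S,S'}|^t\le\frac t2\,x_{S,S'}^2(r_Sc_{S'})^{-\gamma/2}+\Big(1-\frac t2\Big)(r_Sc_{S'})^t.
$$
By Cauchy–Schwarz,
$$
\sum x_{S,S'}^2(r_Sc_{S'})^{-\gamma/2}\le\Big(\sum r_S^{2-\gamma}\sum c_{S'}^{2-\gamma}\Big)^{1/2}\le B.
$$
Also $\sum r_S^t\le(\sum r_S^{2-\gamma}\sum r_S^2)^{1/2}\le\sqrt B$, because $\sum r_S^2\le1$, and the same holds for the columns. Hence $\sum|x_{S,S'}|^t\le B$.

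Finally, choose the split by independent fair coins. A set of size at most $d_{\ell+1}$ appears in the matrix with probability at least $1/2$. For sizes at most $d_\ell+1$ this is immediate, and for sizes at most $2(d_\ell-\sqrt{d_\ell})$ it follows from Chebyshev's inequality. Averaging over the split bounds the left side of (A.6) at level $\ell+1$ by $2B=4^{\ell+1}J(f)$. ∎

**Proof of Lemma A.2.** Let $f_j$ be $b_j/T$ clipped to $[-1,1]$, and let $g_j=b_j-Tf_j$. Both $Tf_j$ and $g_j$ are 1-Lipschitz functions of $b_j$ that vanish at zero. By (A.2) and (A.4), $\sum_jJ(f_j)\le C\sqrt sM/T$.

*The clipped part.* Put $\delta=R^{-1/2}$. Round each coefficient of $f_j^{\le d}$ toward zero to a multiple of $\delta$, and let $\tilde b_j$ be $T$ times the resulting polynomial. The choice of $d$ ensures $\delta^{a/d}\le(s\log R)^{-5}$. Lemma A.1 then gives
$$
T^2\sum_j\sum_{|S|\le d}\min\{|\hat f_j(S)|,\delta\}^2\le CT\delta^{a/d}d^2\sqrt s\,M\le\frac{CM}{\log R}.
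$$
This bounds the total squared rounding error. It also shows that at most $CM/\delta^2=CMR$ coefficients survive. By (A.2) and (A.4), the degrees above $d$ contribute at most $CM/d$. Thus $\sum_j\|Tf_j-\tilde b_j\|_2^2\le CM/d$.

*The remainder on $A$.* Let $A$ contain every $j$ with $\tilde b_j\ne0$ or $\|b_j\|_2^2\ge1/R$. By (A.4), $|A|\le CMR$. For $j\in A$, let $w_j$ be $g_j$ rounded toward zero to an integer. Both $(g_j-w_j)^2$ and $|w_j|$ are at most $|g_j|\le b_j^2/T$. Hence
$$
\sum_{j\in A}\mathrm E\{(g_j-w_j)^2+(\log R)|w_j|\}\le\frac{CM\log R}{T}\le \frac{CM}d.
$$

*The remainder off $A$.* For $j\notin A$, Markov's inequality gives $\Pr(g_j\ne0)\le1/R$. By (A.3) and Hölder's inequality,
$$
\|g_j^{\le d}\|_2^2\le3^d\|g_j\|_{4/3}^2\le3^dR^{-1/2}\|g_j\|_2^2\le\tfrac12\|g_j\|_2^2.
$$
It follows from (A.2) that $\|g_j\|_2^2\le2I_2(b_j)/d$, and these terms sum to at most $CM/d$.

Since $b_j-\tilde b_j-w_j=(Tf_j-\tilde b_j)+(g_j-w_j)$, the three bounds prove the lemma. ∎

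**Proof of Lemma A.3.** Extend the true model by drawing $U$ uniformly from $\Psi^{-1}(\mathbf Y)$. By A2, the resulting law of $U$ has density at most $v$ with respect to the uniform law. Moreover,
$$
\mathbf X\mid U=u\ \sim\ \mathrm N\{\bar\mu+\Sigma b(u),\Sigma\}.
$$
Take $A,\tilde b,w$ from Lemma A.2. By (A.4), $\|\mathrm E\mathbf X-\bar\mu\|_2^2\le CM$, so A1 gives $\|\bar\mu_A\|_2^2\le CMR$. We may therefore choose net points with $\|\tilde\mu-\bar\mu_A\|_2^2\le M/R$ and $\|\tilde\Sigma-\Sigma_{AA}\|_{\mathrm{op}}\le1/R$. Let $q$ be the posterior of this working model.

Let $\Gamma=\Sigma_{A^cA^c}-\Sigma_{A^cA}\Sigma_{AA}^{-1}\Sigma_{AA^c}$. Complete (4) to a law $\tilde P$ for $(U,\mathbf X)$ by setting
$$
\mathbf X_{A^c}\mid\mathbf X_A,U\ \sim\ \mathrm N\{\bar\mu_{A^c}+\Sigma_{A^cA}\Sigma_{AA}^{-1}(\mathbf X_A-\bar\mu_A),\Gamma\}.
$$
This conditional law does not involve $U$, so the posterior under $\tilde P$ is still $q$. The chain rule and data processing give
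$$
M\,\mathrm{KL}_M(q)\le D(P_{U,\mathbf X}\|\tilde P_{U,\mathbf X})\le\log v+v\,\mathrm E\,D(P_{\mathbf X\mid U}\|\tilde P_{\mathbf X\mid U}), \tag{A.7}
$$
where the last expectation is over uniform $U$.

Fix $u$, and write $e=b-\tilde b-w$, all evaluated at $u$. Under $P$, the conditional mean of $\mathbf X_{A^c}$ given $\mathbf X_A$ has the additional term $\Gamma b_{A^c}$. This contributes $\frac12b_{A^c}^\top\Gamma b_{A^c}\le C\|e\|_2^2$ to the divergence.

For $\mathbf X_A$, bound the mixture density in (4) from below by its single term with $W=w(u)$. This costs
$$
\log\{1/\nu(w)\}\le2(\log R)\|w\|_1+C|A|R^{-2},
$$
plus a divergence between two normal laws. Their means differ by
$$
\bar\mu_A-\tilde\mu+(\Sigma e)_A+(\Sigma_{AA}-\tilde\Sigma)(b-e)_A.
$$
For covariance matrices with eigenvalues in $[v^{-1},v]$, the normal divergence is at most $C$ times the sum of the squared mean distance and the squared Frobenius distance between the covariances. The latter is at most $|A|R^{-2}\le CM/R$. Altogether,
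$$
D(P_{\mathbf X\mid u}\|\tilde P_{\mathbf X\mid u})\le C\{\|e\|_2^2+(\log R)\|w\|_1+R^{-2}\|b\|_2^2+M/R\}.
$$
By Lemma A.2 and (A.4), its average is at most $CM/d$. Since $d\le M$, (A.7) completes the proof. ∎

## Appendix D. Proofs of Theorems 2 and 3

### D.1 Preliminaries

Responses are now coded as $\pm1$ and are uniformly distributed. Unused predictors are independent standard normal noise. Each construction puts a prior on $\mathcal G$ and bounds the average risk from below.

**Lemma A.4** *Let $\eta=\mathrm E(Y_m\mid\mathbf X,\mathbf Y_{>m})$, computed under the true parameter. Suppose two copies of the experiment, including the random parameter, can be coupled so that the following holds with probability at least $\zeta$: the training samples agree, the values of $(\mathbf X,\mathbf Y_{>m})$ agree, and $\eta,\eta'$ have opposite signs and absolute values at least $\tau$. Then every estimator has average excess error at least $\zeta\tau/2$ for $Y_m$, and average $\kappa_m$ at least $\zeta\tau^2/2$.*

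**Proof.** The excess error equals $\mathrm E\{|\eta|\,I(\hat Y_m\eta<0)\}$. On the stated event both copies use the same $\hat Y_m$, so one of them pays at least $\tau$. Pinsker's inequality gives $\kappa_m\ge\mathrm E(\eta-\hat\eta)^2/2$, where $\hat\eta$ is the conditional mean under $\hat q$. On the same event, $(\eta-\hat\eta)^2+(\eta'-\hat\eta)^2\ge2\tau^2$. ∎

We use two further facts. First, laws with divergence at most $1/2$ can be coupled to agree with probability at least $1/2$. Second, let $g$ be a centered Gaussian process with covariance proportional to a kernel $H$, where $H(z,z)=1$. For each $z$, the *reflection*
$$
g'=g-2g(z)H(z,\cdot) \tag{A.8}
$$
has the same law as $g$ and satisfies $g'(z)=-g(z)$. Indeed, $g-g(z)H(z,\cdot)$ is independent of $g(z)$.

For the kernel $H(z,z')=(z^\top z'/N)^d$ on $\{-1,1\}^N$ and uniform $Z$,
$$
\mathrm EH(z,Z)^2\le(2d-1)!!\,N^{-d}\le(d/N)^d. \tag{A.9}
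$$
We write $\Pi$ for projection onto the Euclidean unit ball, which is odd and 1-Lipschitz.

### D.2 Proof of Theorem 2

**Step 1: unknown interactions.** Let $\ell=\lceil\log_2(64n)\rceil$, so $7\le\ell\le M-1$. Choose integers $N,d,r$ and a kernel on $\{-1,1\}^N$ as follows.

- If $s<8\ell$, take $N=\ell$, $d=r=1$ and $H(z,z')=I(z=z')$.
- If $s\ge8\ell$, take $N=\lfloor s/2\rfloor$, $d=\lceil\ell/\log_2(N/\ell)\rceil\le\ell$, $r=\lfloor N/d\rfloor$ and $H(z,z')=(z^\top z'/N)^d$.

In both cases $N+r\le M$, $rd\le\min(s,N)$, and $\mathrm EH(z,Z)^2\le2^{-\ell}\le1/(64n)$.

Form $\lfloor M/(N+r)\rfloor$ disjoint groups, each with $N$ *context* responses and at most $r$ *target* responses. The targets are the first
$$
t=\min\{k,\ r\lfloor M/(N+r)\rfloor\}
$$
responses. The second term in this minimum is at least $M/(2\ell+2)$ in the first case and $M/(8d)$ in the second. Hence $t/k$ is at least a constant times the minimum in (6).

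Give each target $m$ its own $d$ predictors $\mathbf X^{(m)}$. This uses at most $M$ predictors. Let $g_m:\{-1,1\}^N\to\mathbb R^d$ have independent Gaussian coordinates with covariance $H/d$, independently over $m$. Set $\Sigma=I$, and give $\mathbf X^{(m)}$ the mean $y_m\Pi g_m(z)$, where $z$ is the context of its group.

Call a group *good* if $\sum_m\|\Pi g_m(z)-\Pi g_m(z')\|_2^2\le36$ for all adjacent $z,z'$, the sum being over its targets. Replace all means in a group that is not good by zero. The model then belongs to $\mathcal G$.

In the first case every group is good. In the second, each coordinate of $g_m(z)-g_m(z')$ has variance at most $4/N$, so the sum is stochastically dominated by $4\chi^2_N/N$. Since $N\ge28$, a group fails to be good with probability at most
$$
N2^N\Pr(\chi_N^2>9N)\le N(6e^{-4})^N<10^{-3}.
$$

Fix a target $m$, and let $z$ be its context in the new observation. Form a second copy of the experiment by reflecting each coordinate of $g_m$ at $z$, flipping $Y_m$, and keeping the noise of the new observation. This preserves the joint law of the parameter and $\mathbf Y$.

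The Paley–Zygmund and Markov inequalities give $\Pr\{1/2\le\|g_m(z)\|_2\le4\}\ge3/16-1/16$. Thus, with probability at least $1/10$, these bounds hold and the group is good in both copies. On that event $\mathbf X$ is the same in both copies, and the divergence between the laws of the training samples is at most
$$
2n\|g_m(z)\|_2^2\,\mathrm EH(z,Z)^2\le1/2.
$$
Couple the training samples maximally, independently of the new noise.

Given $\mathbf X$ and the contexts, the targets are independent. Therefore
$$
\eta=\tanh\langle\mathbf X^{(m)},\Pi g_m(z)\rangle=-\eta'.
$$
The inner product is normal with standard deviation at least $1/2$, so its absolute value is at least $1/4$ with probability at least $1/2$. Lemma A.4 applies with $\zeta=1/40$ and $\tau=\tanh(1/4)$. Summing over the $t$ targets proves (6) for both risks.

**Step 2: unknown covariance.** Let $h=\lfloor M/2\rfloor$. Write $\mathbf Y_{(1)}$ for the first $h$ responses and $Z$ for the next $h$. Let $B$ be an $h\times h$ matrix with independent $\mathrm N(0,\sigma^2)$ entries, where $\sigma^2=10^{-5}/\max(n,M)$. With independent standard normal errors, set
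$$
\mathbf X_{(1)}=\mathbf Y_{(1)}+BZ+\varepsilon_1,\qquad \mathbf X_{(2)}=Z+B^\top\mathbf X_{(1)}+\varepsilon_2,
$$
using zero in place of $B$ if $\|B\|_{\mathrm{op}}>1$. On these coordinates,
$$
\Sigma=\begin{pmatrix}I&0\\B^\top&I\end{pmatrix}\begin{pmatrix}I&B\\0&I\end{pmatrix},\qquad \Sigma^{-1}\mu_y=(y_1,\dots,y_{2h})^\top.
$$
The eigenvalues lie in $[1/4,4]$ and every conditional direction has at most one nonzero entry, so the model is in $\mathcal G$.

Put $\tau=\sigma\sqrt h$. The bound $\mathrm E\|B\|_{\mathrm{op}}\le2\tau$ (Vershynin, 2018, Theorem 7.3.1) gives $\Pr(\|B\|_{\mathrm{op}}>1)\le0.005$.

Fix $m\le h$. Let $z$ be the new value of $Z$, let $B_m$ be the $m$th row of $B$, and set $\xi=B_m^\top z\sim\mathrm N(0,\tau^2)$. In the second copy keep $\mathbf Y$ and replace $B_m$ by $B_m-2\xi z/h$, which preserves its law. With probability at least $1/8$, both matrices have norm at most one and $\tau\le\xi\le2\tau$. On this event,
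$$
\eta=\tanh(X_m-\xi),\qquad \eta'=\tanh(X'_m+\xi).
$$
Conditioning first on $\mathbf X_{(1)}$ shows that the divergence per training observation is $2\xi^2(1+\mathrm EX_m^2)/h\le32\sigma^2$. The training samples can therefore agree with probability at least $1/2$.

For the new observation, the densities of $X_m$ and $X_m'$ both exceed $1/5$ on $[-\tau/2,\tau/2]$. They can be coupled to coincide there with probability at least $\tau/5$. The other coordinates of $\mathbf X_{(1)}$ have the same law in both copies. Given agreement so far, the laws of $\mathbf X_{(2)}$ have divergence $2\xi^2X_m^2/h\le1/2$.

Lemma A.4 now applies with probability $\tau/160$ and margin $\tanh(\tau/2)$. Since $\min(k,h)\ge k/3$, the minimax value of $\mathrm{Err}_k$ is at least $c\tau^2\ge c\min(1,M/n)$.

**Step 3: unknown relevant predictors.** Step 2 proves the bound $c/n_*$ unless $\log p\ge4M$, which we now assume. Give each response its own $p'=\lfloor p/M\rfloor\ge p^{3/4}$ predictors, and take $\Sigma=I$. Independently for each $m$, one of these predictors is chosen uniformly to have mean $\gamma y_m$, where
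$$
\gamma^2=\min\{1,\log p'/(2n+2)\}.
$$
All other means are zero. With $\Phi$ the standard normal distribution function, the Bayes error for $Y_m$ is $\Phi(-\gamma)\le1/2-\gamma/3$.

Condition on all labels and average over the chosen predictor. The $n+1$ observations of group $m$ then have chi-squared divergence $(e^{(n+1)\gamma^2}-1)/p'\le p'^{-1/2}$ from pure noise. The laws of the observed data given $Y_m=1$ and $Y_m=-1$ are therefore within $p'^{-1/4}$ in total variation.

Since $M\ge8$ and $\gamma^2\ge1/n\ge2^{-M}$, we have $p'^{-1/4}\le e^{-3M/4}\le\gamma/10$. Every classifier thus has average error at least $1/2-\gamma/20$. Its excess error is at least $\gamma/4\ge c\min(1,\log p/n)\ge c/n_*$. ∎

### D.3 Proof of Theorem 3

There is an absolute $h_0>0$ such that, for all large even $M$, some 3-regular graph on $[M]$ has at least $h_0\min(|V|,M-|V|)$ edges leaving each vertex set $V$ (Bollobás, 1988). Take $\Sigma=I$. For each edge $\{i,j\}$, include a predictor $X_{ij}$ with mean $\gamma y_iy_j$, where the constant $\gamma$ satisfies $\Phi(-\gamma)\le h_0/24$.

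Fix an odd integer $d>\lambda$. Let $g$ be a centered Gaussian process with covariance $(y^\top y'/M)^d$, so that $g(-y)=-g(y)$. Include one more predictor $X_0$, with mean $\Pi g(y)$. Flipping a response changes at most four means, by a vector of squared norm at most $12\gamma^2+4$. The model is therefore in $\mathcal G$ for large $v$.

*Estimated classifiers.* Reflect $g$ at $\mathbf Y$ as in (A.8), and replace $\mathbf Y$ by $-\mathbf Y$. This preserves their joint law and the mean of $\mathbf X$. By (A.9) and Pinsker's inequality, the training samples can be coupled to agree except with probability at most $\{n(d/M)^d\}^{1/2}=o(1)$. When they agree, each response is misclassified in exactly one copy. Every estimated classifier thus has average error per response at least $1/2-o(1)$.

*The Bayes' rule.* Let $\tilde{\mathbf Y}$ minimize the number of edges with $\tilde Y_i\tilde Y_j\ne\operatorname{sign}X_{ij}$, and let $V=\{m:\tilde Y_m\ne Y_m\}$. Each edge leaving $V$ is violated by either $\mathbf Y$ or $\tilde{\mathbf Y}$. The number of such edges is thus at most twice the number violated by $\mathbf Y$, and
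$$
\mathrm E\min(|V|,M-|V|)\le3M\Phi(-\gamma)/h_0\le M/8.
$$
Hence $\omega=\tilde{\mathbf Y}^\top\mathbf Y/M$ satisfies $|\omega|\ge1/2$ with probability at least $1/2$.

An oracle who knows $g$ can predict $\tilde{\mathbf Y}\operatorname{sign}\{X_0g(\tilde{\mathbf Y})\}$. The process $g$ is independent of $(\mathbf Y,\tilde{\mathbf Y})$. Given this pair, $g(\mathbf Y)$ and $g(\tilde{\mathbf Y})$ are standard normal with correlation $\omega^d$. The oracle's average error per response is therefore $\{1-\mathrm E\,\omega\psi(\omega^d)\}/2$, where
$$
\psi(r)=\mathrm E\Big[\{2\Phi(\Pi G)-1\}\Big\{2\Phi\Big(\frac{rG}{\sqrt{1-r^2}}\Big)-1\Big\}\Big],\qquad G\sim\mathrm N(0,1),
$$
with limits taken at $r=\pm1$. The function $\psi$ is odd and strictly increasing. The oracle's error, and hence the average Bayes error, is at most $1/2-\psi(2^{-d})/8$. The theorem follows with $c_\lambda=\psi(2^{-d})/16$. ∎
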